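# GENERIC SOLVABILITY OF MONOTONE VECTOR EQUILIBRIUM PROBLEMS WITH FINITELY MANY CRITERIA AND NORM-CONTINUOUS MOVING CONES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study vector equilibrium problems on a bounded, closed and convex subset of a separable reflexive Banach space $X$, with a finite-dimensional image space $Y$. The bifunction is monotone and convex with respect to a solid cone contained in all the moving cones. It is hemicontinuous in the first variable, and continuous and bounded in the second. If the cones are continuous only for the norm topology, such a problem may have no solution. We prove that it has one after the addition of any linear term from a residual subset of $L(X,Y)$, whatever the number of criteria. We also treat generic nonlinear terms. Examples show that the exceptional set may be nonempty, that $Y$ must be finite-dimensional, and that it may not suffice to perturb all criteria by the same functional.

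**KEY WORDS.** Vector Equilibrium Problems, Vector Variational Inequalities, Moving Cones, Monotone Operators, Baire Category.

**AMS classification.** 49J, 47H, 90C

## 1. INTRODUCTION

Let $X$ be a separable reflexive real Banach space, $K\subset X$ a nonempty, bounded, closed and convex set, and $Y$ a finite-dimensional space. Let $C(x)\neq Y$, $x\in K$, be closed convex cones in $Y$ with nonempty interior. Given $g:K\times K\to Y$ and $A:K\to L(X,Y)$, we look for $y\in K$ such that

$$g(y,x)-\langle A(y),x-y\rangle\notin \operatorname{int}C(y),\qquad \forall x\in K. \tag{1.1}$$

This is a *Vector Equilibrium Problem* (for short, VEP). As in Ansari [1], the cones play the role of the negative orthant. It includes the following problems.

(i) For $g(y,x)=\langle T(y),x-y\rangle$ and $A=0$, it is the *Vector Variational Inequality* (for short, VVI) of Giannessi [7], with moving cones.

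(ii) For the same $g$ and a general $A$, it is the *Strongly Nonlinear VVI* of [1].

(iii) For $g(y,x)=\phi(x)-\phi(y)$ and $A=0$, it is a vector optimization problem with a variable ordering.

In the Browder–Minty theory, monotonicity removes the need for weak continuity of the operator. It has not done the same for the cones. The existence theorems of Yu and Yao [15] and of Konnov and Yao [10] require the graph of $W(x):=Y\setminus\operatorname{int}C(x)$ to be weakly closed. So does Theorem 2 of [1], when it is applied to a weakly compact set. This typically excludes cones that depend on $\|x\|$ or on an energy. The requirement cannot simply be dropped, even for two affine criteria in Hilbert space (Example 1).

We prove that, for data monotone with respect to a common solid subcone, it can be dropped generically. If the graph of $W$ is merely norm closed, then (1.1) is solvable for all constant $A$ in a residual subset of $L(X,Y)$. No strict monotonicity, bound on the number of criteria or smoothness of the space is needed. The conclusion also holds for a generic weak-to-norm continuous $A$. Compared with [1], we restrict the image space, the monotonicity notion and the form of the nonmonotone term.

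The closest generic results known to us concern different questions. Stegall's principle [14] and the generic continuity of monotone operators [9, 12] deal with one scalar problem, and hence with countably many scalarizations at a time. The parametric principle of [3] lets the perturbation vary with the parameter. Generic well-posedness for a fixed cone is studied in [13], and sums of bifunctions with a fixed cone in [11]. In (1.1) the cone selects the scalarization through the unknown solution, so one perturbation has to cope with a continuum of weights.

Our proof first allows the perturbation to depend nonlinearly on the weight. A generic such "surface" avoids all points where compactness is lost, and a fixed point theorem then gives a solution. We then show that *every* relevant point of a generic surface lies on the graph of a generic admissible perturbation.

Sect. 2 collects the known results that we use. Sect. 3 contains the existence theorem, and Sect. 4 applies it to variational inequalities. Sect. 5 shows the limits of the result.

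## 2. PRELIMINARIES

Topological terms refer to the norm unless otherwise stated. A set is *residual* if its complement is meagre.

**Definition 1** [1]. Let $P\subset Y$ be a closed convex cone. A map $q:K\to Y$ is a *$P$-function* if $q(tx+(1-t)y)-tq(x)-(1-t)q(y)\in P$ for all $x,y\in K$ and $t\in[0,1]$.

**Definition 2.** Let $\mathcal E$ be a linear space of bounded continuous real functions on $K$, which contains the constants and is separable in the supremum norm. We denote by $\mathcal A(\mathcal E)$ the uniform closure of the finite sums

$$y\mapsto\sum_l\alpha_l(y)B_l,\qquad \alpha_l\in\mathcal E,\quad B_l\in L(X,Y).$$

It is a separable Banach space.

**Remark 1.** If $\mathcal E$ consists of the constants, then $\mathcal A(\mathcal E)=L(X,Y)$. If it consists of all weakly continuous functions, then $\mathcal A(\mathcal E)$ is the space of all weak-to-norm continuous maps. Every continuous $A$ with relatively compact range belongs to some $\mathcal A(\mathcal E)$: take the functions $\beta\circ A$ with $\beta$ continuous on $\overline{A(K)}$.

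**Lemma 1** [2]. Let $\gamma:K\times K\to\mathbb R$ satisfy $\gamma(x,x)=0$ and $\gamma(x,y)+\gamma(y,x)\le0$. Suppose that $\gamma(y,\cdot)$ is convex and continuous, and that $t\mapsto\gamma(y+t(x-y),x)$ is continuous at $0$. For $z\in X^*$ and $y\in K$, the conditions

$$\gamma(y,x)\ge\langle z,x-y\rangle\quad\forall x\in K\qquad\text{and}\qquad \gamma(x,y)\le\langle z,y-x\rangle\quad\forall x\in K$$

are equivalent. The points $y$ satisfying them form a nonempty, closed and convex set.

**Lemma 2** [6]. Let a point-to-set map send a nonempty compact convex subset of a Hausdorff locally convex space into itself. If it has closed graph and nonempty convex values, then it has a fixed point.

**Lemma 3** [8]. In a Polish space, a continuous image of a Polish space has the Baire property. A set with the Baire property is either residual or meagre in some nonempty open set. In a product of two Polish spaces, such a set is meagre if residually many of its sections are meagre.

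## 3. EXISTENCE RESULTS

**Theorem 1.** Let $X$, $K$, $Y$ be as in Sect. 1, and let $\mathcal E$ be as in Definition 2. Assume that:

1° each $C(x)\ne Y$ is a closed convex cone, and all of them contain a closed convex cone $P$ with $\operatorname{int}P\ne\emptyset$;

2° the graph of $W(x)=Y\setminus\operatorname{int}C(x)$ is norm closed in $K\times Y$;

3° for all $x,z\in K$:

 (i) $g(x,x)=0$ and $g(z,x)+g(x,z)\in P$,

 (ii) $g(z,\cdot)$ is a bounded and continuous $P$-function,

 (iii) $t\mapsto g(z+t(x-z),x)$ is continuous at $t=0$.

Then (1.1) has a solution for every $A$ in a residual subset of $\mathcal A:=\mathcal A(\mathcal E)$.

The proof rests on two lemmas, stated under the hypotheses of the theorem. We first fix the notation.

*Scalarization.* Choose $e_0$ with $-e_0\in\operatorname{int}P$, and put

$$\Delta=\{\lambda\in Y^*:\lambda(e_0)=1,\ \lambda\le0\text{ on }P\},\qquad \Lambda(y)=\{\lambda\in\Delta:\lambda\le0\text{ on }C(y)\}.$$

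The set $\Delta$ is compact and convex. Each $\Lambda(y)$ is convex, it is nonempty by separation, and its elements are negative on $\operatorname{int}C(y)$. By 2°, a vector in $\operatorname{int}C(y)$ lies in $\operatorname{int}C(y')$ for all $y'$ near $y$. Hence $\Lambda$ has closed graph.

Complete $e_0$ to a basis $e_0,\dots,e_n$ of $Y$ with $|\lambda(e_j)|\le1$ on $\Delta$. Identify $\lambda\in\Delta$ with $(\lambda(e_1),\dots,\lambda(e_n))\in\mathbb R^n$. For $\mu\in\mathbb R^n$, let $\bar\mu$ be the nearest point of $\Delta$. Let $S(\mu,z)$ be the set given by Lemma 1 for $\gamma=\bar\mu\circ g$.

By 3°(ii), for each $y\in K$ there is a finite $L(y)$ with

$$|\bar\mu(g(y,x))-\bar\mu'(g(y,x))|\le L(y)|\mu-\mu'|,\qquad\forall x\in K,\quad\forall\mu,\mu'\in\mathbb R^n.$$

Use the first condition of Lemma 1 for $y$ and the second for $v$. This gives

$$\langle z-z',v-y\rangle\le L(y)|\mu-\mu'|,\qquad y\in S(\mu,z),\quad v\in S(\mu',z'). \tag{3.1}$$

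The second condition also shows that the graph of $S$ is sequentially closed when $K$ carries the weak topology.

Put

$$\mathcal S=\{A\in\mathcal A:\ y\in S(\lambda,\lambda\circ A(y))\text{ for some }y\in K,\ \lambda\in\Lambda(y)\}.$$

Any such $y$ solves (1.1). The set $\mathcal S$ is the projection of a closed subset of $\mathcal A\times K\times\Delta$, so it has the Baire property. We shall prove that it is residual.

*Coordinates.* Let $Q_a=[-a,a]^{\mathbb N}$, with the metric $(\sum_i4^{-i}|\theta_i-\theta_i'|^2)^{1/2}$. Choose $\alpha_0=1,\alpha_1,\alpha_2,\ldots\in\mathcal E$ with $|\alpha_l|\le1$ and with dense span; zero functions are allowed. Number the pairs $(l,j)$, $l\ge 0$, $0\le j\le n$, by $i=0,1,2,\dots$, so that $(0,j)$ gets the number $j$. If $i$ is the number of $(l,j)$, define $\vartheta_i:K\times\Delta\to[-1,1]$ and $J_i:X^*\to\mathcal A$ by

$$\vartheta_i(y,\lambda)=\alpha_l(y)\lambda(e_j),\qquad \langle (J_iz)(y),v\rangle=\alpha_l(y)\langle z,v\rangle e_j .$$

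Then $\vartheta_0=1$. The map $\vartheta=(\vartheta_i)_{i\ge1}$ is continuous and is affine in $\lambda$. Let $\Theta\subset Q_1$ be the closed convex hull of its range, and let $\rho:Q_3\to\Theta$ be the nearest point retraction.

The finite sums $A=\sum_iJ_iz_i$ are dense in $\mathcal A$. For such a sum, put $A[\theta]=z_0+\sum_{i\ge1}\theta_iz_i$. Then

$$A[\vartheta(y,\lambda)]=\lambda\circ A(y). \tag{3.2}$$

It follows that $\sup_\Theta\|A[\theta]\|\le\mathrm{const}\cdot\|A\|$. Thus $A\mapsto A[\cdot]$ is well defined and extends to a bounded linear map from $\mathcal A$ into $C(\Theta,X^*)$. The identity (3.2) holds for all $A\in\mathcal A$.

*Surfaces.* A *surface* is a continuous map $(\kappa,\zeta):Q_2\to Q_1\times X^*$. Surfaces form a complete metric space for the uniform distance. We write

$$\theta(s)=s+\kappa(s)\in Q_3,\qquad \mu(s)=(\theta_1(s),\dots,\theta_n(s)).$$

A surface is *of type $k$*, where $k>n$, if it depends only on $s_1,\dots,s_k$, if $|\kappa_i|<1$ for $i\le k$ and $\kappa_i=0$ for $i>k$, and if the range of $\zeta$ is finite-dimensional. By uniform continuity and a partition of unity, surfaces of finite type are dense. For a surface of type $k$, we regard $\theta_1,\dots,\theta_k$ and $\zeta$ as maps on $I=[-2,2]^k$.

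The first lemma restores compactness. The splitting of the singular set in its proof follows an idea of Preiss and Zajíček [12].

**Lemma 4.** For a residual set of surfaces, the set $\{(s,y):y\in S(\mu(s),\zeta(s))\}$ is compact in $Q_2\times K$.

**Proof.** Give $\mathbb R^n\times X^*$ the maximum of the two norms. For $\varepsilon>0$, let $F_\varepsilon$ consist of the points having no neighbourhood whose image under $S$ is covered by finitely many open balls of radius $2\varepsilon$. This set is closed.

Suppose that $\xi$ lies in none of the sets $F_{1/j}$. If $\xi_\nu\to\xi$ and $v_\nu\in S(\xi_\nu)$, then $(v_\nu)$ is totally bounded, and its limit points lie in $S(\xi)$. It therefore suffices to show, for each $\varepsilon$, that the surfaces for which $(\mu,\zeta)$ misses $F_\varepsilon$ are dense. They clearly form an open set.

Start from a surface of type $k$. We keep $\kappa$ fixed and vary $\zeta$ in $C(I,X^*)$.

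For each $\xi\in F_\varepsilon$ there are $\xi_\nu\to\xi$ and $v_\nu\in S(\xi_\nu)$ with mutual distances at least $2\varepsilon$. After passing to a subsequence,

$$v_\nu\rightharpoonup y(\xi)\in S(\xi),\qquad \|v_\nu-y(\xi)\|\ge\varepsilon .$$

Let $x_\nu^*$ be a unit functional norming $v_\nu-y(\xi)$. We may assume that $x^*_\nu\rightharpoonup x^*$. Then $w_\nu=(x_\nu^*-x^*)/2$ satisfies

$$\|w_\nu\|\le1,\qquad w_\nu\rightharpoonup0,\qquad \liminf_\nu\langle w_\nu,v_\nu-y(\xi)\rangle\ge\varepsilon/2 .$$

Fix these choices for every $\xi\in F_\varepsilon$.

Since $K$ is separable, $F_\varepsilon$ is a countable union of sets $D$ such that

$$\|y(\xi)-y(\xi')\|\le\frac{\varepsilon}{12(k+2)},\qquad L(y(\xi))\le l,\qquad\forall\xi,\xi'\in D, \tag{3.3}$$

where the number $l$ depends on $D$. By Baire's theorem in $C(I,X^*)$, it is enough to move an arbitrary $\zeta$ slightly so that $(\mu,\zeta)$ misses one such $\overline D$.

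Fix $t\in\,]0,1[$ and $0<\delta<t/3$. Take a finite relatively open cover $\{U_i\}$ of $I$ such that no point lies in more than $k+1$ members and $(\mu,\zeta)$ oscillates by less than $\delta$ on each member. Take continuous $\phi_i:I\to[0,1]$, vanishing outside $U_i$, with $\max_i\phi_i\equiv1$.

Call $i$ *active* if there are $s^i\in U_i$ and $\xi_i=(\mu_i,z_i)\in D$ with

$$|\mu_i-\mu(s^i)|<\delta,\qquad\|z_i-\zeta(s^i)\|<(k+2)t .$$

Treat the active indices one after another, going far enough along the sequences attached to $\xi_i$. We obtain points $(\mu_i',z_i')$ within $\delta$ of $\xi_i$, elements $v_i\in S(\mu_i',z_i')$, and functionals $w_i$ with $\|w_i\|\le1$, such that $d_i=v_i-y(\xi_i)$ satisfies

$$\langle w_i,d_i\rangle\ge\frac\varepsilon3,\qquad|\langle w_j,d_i\rangle|<\delta\ \ (j\ne i),\qquad|\langle\zeta(s)-z_i,d_i\rangle|<\delta\ \ (s\in I). \tag{3.4}$$

This is possible because both attached sequences are weakly null and $\zeta(I)$ is compact. Put

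$$\zeta'=\zeta+t\sum_{i\text{ active}}\phi_iw_i .$$

Then $\|\zeta'-\zeta\|\le(k+1)t$.

Suppose that $(\mu(s),\zeta'(s))\in\overline D$. Choose $\xi=(\mu_*,z)\in D$ within $\delta$ of this point, and choose $i$ with $\phi_i(s)=1$. The points $s$ and $\xi$ show that $i$ is active. Moreover,

$$|\mu_*-\mu_i'|<4\delta,\qquad\|z-z_i'\|<(2k+4)t .$$

By (3.1) and (3.3),

$$4l\delta\ge\langle z-z_i',v_i-y(\xi)\rangle\ge\langle z-z_i',d_i\rangle-\varepsilon t/6 .$$

On the other hand,

$$z-z_i'=(z-\zeta'(s))+(z_i-z_i')+(\zeta(s)-z_i)+t\sum_{j\text{ active}}\phi_j(s)w_j ,$$

so (3.4) gives

$$\langle z-z_i',d_i\rangle\ge\varepsilon t/3-(2\operatorname{diam}K+k+1)\delta .$$

Hence $\varepsilon t/6\le(4l+2\operatorname{diam}K+k+1)\delta$, which is false for small $\delta$. Since $t$ is arbitrary, the proof is complete. □

The second lemma leads from surfaces back to elements of $\mathcal A$. Its proof uses the classical deformation into the skeleton of a grid [5]. The grid is flattened so that all faces of that skeleton have nearly the same slope.

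**Lemma 5.** Let $\mathcal N$ be residual in $\mathcal A$. For a residual set of surfaces, the following holds at every $s$ with $\theta(s)\in\Theta$: the set $\mathcal N$ is dense in the affine subspace

$$\{A\in\mathcal A:A[\theta(s)]=\zeta(s)\}.$$

**Proof.** Let $\mathcal N\supset\bigcap_j\mathcal N_j$, with each $\mathcal N_j$ open and dense. For $(\theta,z)\in\Theta\times X^*$ and $M\in\mathcal A$, put

$$M^{\theta,z}=M+J_0(z-M[\theta]).$$

The map $M\mapsto M^{\theta,z}$ is a continuous retraction onto $\{A:A[\theta]=z\}$. For each $j$, and each nonempty member $\mathcal D$ of a countable base of $\mathcal A$, consider the closed set

$$E=\{(\theta,z)\in\Theta\times X^*:\ M^{\theta,z}\notin\mathcal N_j\ \ \forall M\in\mathcal D\}.$$

If $(\theta,z)$ belongs to none of these sets, then each open set $\{M:M^{\theta,z}\in\mathcal N_j\}$ is dense. By Baire's theorem, $\mathcal N$ is then dense in $\{A:A[\theta]=z\}$.

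It thus suffices to show, for one such $E$, that the surfaces for which $(\theta(s),\zeta(s))$ always misses $E$ are dense. They form an open set. We use the following consequence of the definition of $E$:

$$M\in\mathcal D,\quad A=M+J_0w\in\mathcal N_j\quad\Longrightarrow\quad(\theta,A[\theta])\notin E,\quad\forall\theta\in\Theta. \tag{3.5}$$

Indeed, $M^{\theta,A[\theta]}=A$.

Start from a surface of type $k$, with $k$ so large that $\mathcal D$ contains a sum $\sum_{i=0}^kJ_iz_i$. For $a\in\mathbb R^k$, put $Ha=\sum_{i=1}^ka_iz_i$. Let $Z\subset X^*$ be a finite-dimensional space containing the ranges of $H$ and $\zeta$. Put $V=\mathbb R^k\times Z$ and $N=\dim V$.

Choose a basis $(a^\nu,c^\nu)$, $\nu=1,\dots,N$, of $V$ such that any $k$ of the vectors $a^\nu$ are independent. A generic basis has this property. For $\tau>0$, the vectors

$$b^\nu=(a^\nu,\,Ha^\nu+\tau c^\nu)$$

are again a basis. Any $k$ of them span the graph of a linear map $H':\mathbb R^k\to Z$ with $H'-H=O(\tau)$. Fix $\tau$ so small that, for each of these finitely many maps $H'a=\sum a_iz_i'$,

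$$J_0z_0+\sum_{i=1}^kJ_iz_i'\in\mathcal D .$$

Multiply all the $b^\nu$ by an arbitrarily small positive number, and use them as a coordinate basis of $V$.

Approximate $\sigma=(\theta_1,\dots,\theta_k,\zeta):I\to V$ by a piecewise affine map. Its image lies in finitely many affine subspaces of dimension at most $k$. The points with at least $k+1$ coordinates in $\mathbb Z+\frac12$ lie in countably many affine subspaces of dimension $N-k-1$. Almost every translation makes the two sets disjoint, so we apply a small one that does.

By compactness, there is now $\eta\in\,]0,\frac12[$ such that each point of the image has at most $k$ coordinates within $\eta$ of $\mathbb Z+\frac12$. Apply to each coordinate the continuous function that rounds to the nearest integer outside this $\eta$-neighbourhood and is affine on its components. Every point of the new image has at least $N-k$ integer coordinates. So the image lies in finitely many planes, each parallel to the span of $k$ of the $b^\nu$.

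All these changes are arbitrarily small, so they preserve $|\kappa_i|<1$. We have obtained a nearby surface and finitely many elements $A_r=M_r+J_0w_r$, with $M_r\in\mathcal D$, such that

$$\theta(s)\in\Theta\quad\Longrightarrow\quad\zeta(s)=A_r[\theta(s)]\ \text{ for some }r .$$

Since $\mathcal N_j$ is open and dense, there is an arbitrarily small $R\in\mathcal A$ with $A_r+R\in\mathcal N_j$ and $M_r+R\in\mathcal D$ for all $r$. Replace $\zeta(s)$ by $\zeta(s)+R[\rho(\theta(s))]$. By (3.5), the resulting surface misses $E$. □

**Proof of Theorem 1.** Suppose that $\mathcal S$ is not residual. By Lemma 3, it is meagre in an open ball $\mathcal O$, with centre $A_0$. Then $\mathcal N=\mathcal A\setminus(\mathcal S\cap\mathcal O)$ is residual.

Choose a surface that satisfies the conclusions of Lemmas 4 and 5 and is close to the surface $\kappa=0$, $\zeta(s)=A_0[\rho(s)]$. The map $A_0[\rho(\cdot)]$ is uniformly continuous on $Q_3$. Hence, if the surface is close enough,

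$$A_0+J_0\big(\zeta(s)-A_0[\theta(s)]\big)\in\mathcal O\qquad\text{whenever }\theta(s)\in\Theta. \tag{3.6}$$

By Lemma 4, the closed convex hull $K_0$ of $\bigcup_sS(\mu(s),\zeta(s))$ is compact. The map

$$(s,y)\ \mapsto\ \{\vartheta(y,\lambda)-\kappa(s):\lambda\in\Lambda(y)\}\times S(\mu(s),\zeta(s))$$

sends $Q_2\times K_0$ into itself. It has closed graph and nonempty convex values, so by Lemma 2 it has a fixed point $(s,y)$. Thus, for some $\lambda\in\Lambda(y)$,

$$\theta(s)=\vartheta(y,\lambda)\in\Theta,\qquad\mu(s)=\lambda,\qquad y\in S(\lambda,\zeta(s)).$$

By (3.2), *every* $A$ with $A[\theta(s)]=\zeta(s)$ belongs to $\mathcal S$. By (3.6), this affine subspace meets $\mathcal O$. By Lemma 5, it therefore meets $\mathcal O\cap\mathcal N=\mathcal O\setminus\mathcal S$. This is a contradiction. □

Taking for $\mathcal E$ the constants gives the following result.

**Corollary 1.** Under the hypotheses of Theorem 1, for every $B$ in a residual subset of $L(X,Y)$ there is $y\in K$ such that

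$$g(y,x)-\langle B,x-y\rangle\notin\operatorname{int}C(y),\qquad\forall x\in K .$$

**Remark 2.** Suppose that the cones are pointed, and replace 2° by the assumption that $C$ has norm closed graph. Then the conclusion holds with $C(y)\setminus\{0\}$ in place of $\operatorname{int}C(y)$, which gives Pareto solutions.

Indeed, for each $y$ some $\lambda\in\Delta$ is negative on $C(y)\setminus\{0\}$. By compactness of the unit sphere of $Y$, the same $\lambda$ works near $y$. A partition of unity gives a continuous $\lambda(y)$ with this property, and the proof applies with $\Lambda(y)=\{\lambda(y)\}$.

## 4. STRONGLY NONLINEAR VECTOR VARIATIONAL INEQUALITIES

**Definition 3.** A map $T:K\to L(X,Y)$ is *$(-P)$-monotone* if $\langle T(x)-T(z),x-z\rangle\in-P$ for all $x,z\in K$. It is *hemicontinuous* if $t\mapsto\langle T(z+t(x-z)),x-z\rangle$ is continuous at $0$ for all $x,z\in K$.

When $P=\mathbb R^m_-$, the first condition says that each component of $T$ is monotone.

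**Theorem 2.** Let $X$, $K$, $Y$, $\mathcal E$ be as in Theorem 1. Assume 1° and 2° of that theorem, and let $T$ be $(-P)$-monotone and hemicontinuous. Then, for every $A$ in a residual subset of $\mathcal A(\mathcal E)$, there is $y\in K$ such that

$$\langle T(y)-A(y),x-y\rangle\notin\operatorname{int}C(y),\qquad\forall x\in K .$$

**Proof.** Put $g(z,x)=\langle T(z),x-z\rangle$. It is affine, continuous and bounded in $x$. Also,

$$g(z,x)+g(x,z)=-\langle T(x)-T(z),x-z\rangle\in P .$$

Condition 3°(iii) follows from hemicontinuity, so Theorem 1 applies. □

With $Y=\mathbb R$ and $C(x)=P=\mathbb R_-$, we obtain a scalar result.

**Corollary 2.** Let $X$, $K$ be as in Sect. 1, and let $T:K\to X^*$ be monotone and hemicontinuous. Let $\alpha_1,\dots,\alpha_d$ be bounded norm-continuous real functions on $K$. For every $(a_0,\dots,a_d)$ in a residual subset of $(X^*)^{d+1}$, there is $y\in K$ such that

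$$\Big\langle T(y)-a_0-\sum_{l=1}^d\alpha_l(y)a_l,\ x-y\Big\rangle\ge0,\qquad\forall x\in K .$$

**Proof.** Let $\mathcal E$ be spanned by $1,\alpha_1,\dots,\alpha_d$. The natural map of $(X^*)^{d+1}$ onto $\mathcal A(\mathcal E)$ is continuous and open. Hence preimages of residual sets are residual. □

## 5. LIMITS OF THE RESULTS

**Example 1** (the exceptional set may be nonempty). Let $K$ be the unit ball of $\ell^2$, and put $Dy=(4^{-j}y_j)_{j\ge1}$ and $a=(2^{-j})_{j\ge1}$. Then $\|a\|<1$, and $a$ is not in the range of $D$. Take the monotone affine maps $T_1(y)=Dy$ and $T_2(y)=Dy-a$. Put

$$c(y)=1-\|y\|^2+\langle Dy,y\rangle\in\,]0,1],$$

$$C(y)=\{v\in\mathbb R^2:(1-\tau)v_1+\tau v_2\le0\ \ \forall\tau\in[c(y)/2,c(y)]\}.$$

These cones are pointed, contain $\mathbb R^2_-$, and satisfy 2°.

Suppose that $y$ solves the VVI. By separation, $Dy-\tau a+\nu y=0$ for some $\tau\in[c(y)/2,c(y)]$ and some $\nu\ge0$, with $\nu=0$ if $\|y\|<1$. Since $a$ is not in the range of $D$, we have $\|y\|=1$. But then

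$$c(y)=\langle Dy,y\rangle\le\tau\|a\|<\tau\le c(y),$$

which is absurd. So $B=0$ is exceptional in Corollary 1.

**Example 2** ($Y$ must be finite-dimensional). Let $K$ again be the unit ball of $\ell^2$. The ball retracts onto its sphere [4]. Hence there is a continuous map $r$ from $K$ to the unit sphere with $r(y)=y/\|y\|$ for $\|y\|\ge\frac12$. Take

$$Y=\ell^2\times\mathbb R,\qquad g(y,x)=(x-y,0),\qquad C(y)=\{(v,t):t+\langle r(y),v\rangle+\|v\|/8\le0\}.$$

Conditions 1°–3° hold with $P=\{(v,t):t+\frac98\|v\|\le0\}$. For $x=-r(y)$ and $v=x-y$, we have $\langle r(y),v\rangle+\|v\|/8\le-\frac14$. Therefore the problem of Corollary 1 has no solution for any sufficiently small $B$.

The proof of Lemma 5 uses small changes of slope. Our last result shows that these cannot be dispensed with.

**Theorem 3.** Let $X=\ell^4$. There exist a closed ball $K\subset X$, a continuous monotone gradient $T:X\to X^*$, a bounded continuous $\alpha:X\to\mathbb R$ and an element $a\in X^*$ with the following property. The set of $z\in X^*$ for which some $y\in K$ satisfies

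$$\langle T(y)-\alpha(y)a-z,\ x-y\rangle\ge0,\qquad\forall x\in K, \tag{5.1}$$

is meagre in a neighbourhood of $0$.

**Proof.** Write $X=\mathbb R\times\ell^4$ and $X^*=\mathbb R\times\ell^{4/3}$, and let $a=(1,0)$. Let $\delta_j$ denote the unit vectors, and let $(u_i)$ enumerate the rationals without repetition. For $(u,p)\in X^*$, put

$$\tau_i(p)=\sum_{j\ge i}|p_j|^{4/3},\qquad h_i(u,p)=p_i-\tau_i(p)-(u-u_i)^2,$$

$$h=\sup_ih_i,\qquad G(u,p)=u^2+\tau_1(p).$$

Then $0\le h\le\|p\|$, and each $G+h_i$ is convex. So $\psi=2G+h$ is convex, continuous, bounded on bounded sets and supercoercive. Like $G$, it is uniformly convex on bounded sets.

Let $T(x)$ be the unique minimizer of $\psi-\langle\cdot,x\rangle$. Then $T=\nabla\psi^*$ is continuous and monotone, and $\langle T(x),x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$. Moreover, $T(x)=(u,p)$ means that $x\in\partial\psi(u,p)$.

*The function $\alpha$.* Let $F_p=\{u:h(u,p)=0\}$. Its complement is the union of the open intervals with centres $u_i$ and radii $r_i=(p_i-\tau_i(p))_+^{1/2}$. If $r_i>0$, then $\tau_i<p_i<1$, and

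$$r_i\le p_i^{4/3}\tau_i^{-5/6}\le\int_{\tau_{i+1}}^{\tau_i}t^{-5/6}\,dt .$$

Thus $\sum_{i\ge j}r_i\le6\min\{1,\tau_j(p)\}^{1/6}$. It follows that

$$\beta(u,p)=\int_0^u\mathbf 1_{\mathbb R\setminus F_p}(t)\,dt$$

is continuous and that $|\beta|\le12$. Also, $u-\beta(u,p)$ is constant on each component of $\mathbb R\setminus F_p$.

For $x=(x_0,x')$ and $(u,p)=T(x)$, define

$$\chi(x)=\min\{1,\,4\|x'-2\nabla\tau_1(p)\|\},\qquad\alpha(x)=\chi(x)\beta(u,p).$$

*Three generic properties.* For residually many $p$:

(a) no three of the $h_i(\cdot,p)$ agree at one point;

(b) $h_i(u,p)<0$ for all $i$ and all $u\in F_p$;

(c) $F_p$ contains no rational number, and so is nowhere dense.

For (a), note that $h_i+G$ is affine in $u$. Agreement of three of them forces a linear relation, with nonzero coefficients, among the three numbers $p_i+\sum_{j<i}|p_j|^{4/3}-u_i^2$. This relation determines the coordinate of $p$ with the largest of the three indices as a continuous function of the earlier ones. So it defines a closed nowhere dense set.

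For (b), fix $i$. The set of $p$ for which $h_i(u,p)=h(u,p)=0$ for some $u$ is closed. Let $p$ be finitely supported, with $p_i\ge\tau_i(p)$, and let $t>0$ be small. Choose distinct $j,j'$, beyond $i$ and beyond the support of $p$, such that $u_j$ and $u_{j'}$ are within $t$ of $u_i+r_i$ and $u_i-r_i$, respectively. Put $p'=p+t(\delta_j+\delta_{j'})$.

Every zero of $h_i(\cdot,p')$ is within $O(t^{2/3})$ of $u_j$ or $u_{j'}$. At such a zero, $h(\cdot,p')\ge t-O(t^{4/3})>0$. Hence the closed set in question is nowhere dense. The same perturbation, with one index, proves (c).

*The range of $T-\alpha a$.* Let $p$ satisfy (a)–(c) and $\|p\|<1/200$. Then $\|\nabla\tau_i(p)\|\le\frac43\|p\|^{1/3}<\frac14$ for all $i$. Let $T(x)=(u,p)$.

Suppose that $u\in F_p$. By (b), $h(u,p+t\delta_j)=0$ for small $|t|$, since $h_i$ does not depend on $p_j$ when $i>j$. Hence $x'=2\nabla\tau_1(p)$ and $\chi(x)=0$.

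Suppose that $u\notin F_p$. Near $(u,p)$, the function $h$ is the maximum of finitely many $h_i$. By (a), $x'-2\nabla\tau_1(p)$ is a convex combination of at most two vectors $\delta_i-\nabla\tau_i(p)$. Its norm is at least $\frac12-\frac14$, so $\chi(x)=1$.

Therefore $T(x)-\alpha(x)a=(\pi,p)$ implies that $\pi$ lies either in $F_p$ or in the countable set $\{u-\beta(u,p):u\notin F_p\}$. By (c) and Lemma 3, the range of $T-\alpha a$ is meagre near $0$.

Finally, let $K$ be a ball about $0$ so large that $\langle T(y),y\rangle>13\|y\|$ on its boundary. For $\|z\|\le1$, testing (5.1) with $x=0$ shows that a solution $y$ is interior to $K$. Hence $T(y)-\alpha(y)a=z$, and the theorem follows. □

**Remark 3.** Theorem 3 shows that in Corollary 2 it is not enough to vary $a_0$ alone.

It also has a vector form. Take $T_1=T-12a$ and $T_2=T+12a$, together with the half-planes

$$C(y)=\Big\{v\in\mathbb R^2:\Big(\tfrac12+\tfrac{\alpha(y)}{24}\Big)v_1+\Big(\tfrac12-\tfrac{\alpha(y)}{24}\Big)v_2\le0\Big\}.$$

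The VVI for $(T_1-z,\,T_2-z)$ is exactly (5.1). Among small $z$, it is thus solvable only on a meagre set. By Theorem 2, the VVI for $(T_1-z_1,\,T_2-z_2)$ is solvable for a residual set of pairs $(z_1,z_2)$.
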